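# A SHORT PROOF OF THE DIACONIS–FREEDMAN THEOREMS ON BINARY REGRESSION WITH RANDOM COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary regression function $f$ is estimated from iid data with uniform covariates. The prior gives weight $w_k$ to step functions on $2^k$ dyadic cells, with $w_k>0$ infinitely often. The heights are independent, their densities are uniformly bounded away from $0$ and $\infty$, and for large $k$ their means form a fixed step function $g$. Diaconis and Freedman proved that the posterior is consistent at every $f\ne g$. For constant $g$, they also established the rate of decay of the weights that separates consistency from inconsistency at $f=g$. We give a short proof of both results by elementary tests. The proof locates the critical rate to within a power of $k$ and covers non-constant $g$, for which the original statement needs a correction.

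## 1. Introduction

This paper gives a new proof of the two main theorems of Diaconis and Freedman [9]. Let $\lambda$ be fair coin-tossing measure on $\{0,1\}^\infty$. Let $\Theta$ be the set of measurable functions from $\{0,1\}^\infty$ to $[0,1]$, modulo null sets. Each $f\in\Theta$ determines a law $P_f$ for the data:

(1.1) The pairs $(\xi_i,\eta_i)$ are iid, the covariate $\xi_i$ has law $\lambda$, and the response $\eta_i\in\{0,1\}$ satisfies $P_f\{\eta_i=1\mid\xi_i\}=f(\xi_i)$.

The priors live on step functions. Fixing the first $k$ bits of a sequence determines a *cell of level $k$*. Let $\Theta_k\subset\Theta$ consist of the functions that are constant on each of these $2^k$ cells. The prior is

$$\pi=\sum_{k\ge0}w_k\pi_k,\qquad w_k\ge 0,\quad\sum_k w_k=1,\quad w_k>0\text{ infinitely often},\tag{1.2}$$

where $\pi_k$ is a probability on $\Theta_k$. We make two assumptions on the $\pi_k$.

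(1.3a) Under $\pi_k$, the heights $\theta_s$ on the cells $s$ of level $k$ are independent. Their densities on $[0,1]$ lie between $b$ and $B$, where $0<b\le B<\infty$ do not depend on $k$ or $s$.

(1.3b) There are $k_0$ and $g\in\Theta_{k_0}$, with $0<g<1$, such that for $k\ge k_0$ each $\theta_s$ has mean $g(s)$ under $\pi_k$.

The "$\Gamma$-uniform" priors of [9] satisfy (1.3), with $g$ the function called $g_\infty$ there.

Write $\|\cdot\|$ for the norm of $L_1(\lambda)$, and $\tilde\pi_n$ for the posterior after $n$ observations. Call $\pi$ *consistent at $f$* if, for every $t>0$,

$$\tilde\pi_n\{h:\|h-f\|\ge t\}\to0\quad\text{almost surely }[P_f].\tag{1.4}$$

This agrees with the definition in [9], since on $\Theta$ convergence in $L_1$, in $L_2$ and in measure coincide.

**(1.5) THEOREM.** *Under (1.1)–(1.3), $\pi$ is consistent at every $f\ne g$.*

**(1.6) THEOREM.** *Assume (1.1)–(1.3). Let $l$ be the least $k$ such that $w_k>0$ and $g\in\Theta_k$. Put $D=2^l$ and $W_m=\sum_{k\ge m}w_k$.*

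(a) *If $W_m\le m^{-4D}\,2^{-mD/4}$ for all large $m$, then $\pi$ is consistent at $g$.*

(b) *If $W_m\ge m^{4D}\,2^{-mD/4}$ for infinitely many $m$, then $\pi$ is inconsistent at $g$. Indeed, with $\varepsilon=1/(2e^2B)$,*

$$\liminf_{n\to\infty}\tilde\pi_n\{h:\|h-g\|<\varepsilon\}=0\quad\text{almost surely }[P_g].$$

For example, take uniform heights and $w_k$ proportional to $\beta^k$. Then $g\equiv1/2$ and $D=1$. The prior is consistent everywhere if $0<\beta<2^{-1/4}$, and inconsistent at $1/2$ if $2^{-1/4}<\beta<1$.

The theorems are numbered as in [9], but (1.6) differs from the original in two ways.

- The original has factors $e^{-\delta m}$ and $e^{\delta m}$, for some $\delta>0$, in place of $m^{-4D}$ and $m^{4D}$. The hypotheses here are weaker.
- The original uses $l_0$, the least $k$ with $w_k>0$, in place of $l$. The two agree when $g$ is constant, which is assumed in the original proof ([9], (5.1)). In general $l\ge l_0$, so (1.6b) always implies the original part (b). The original part (a) follows from (1.6a) when $l=l_0$. It can be false when $l>l_0$, as Remark (5.2) shows.

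The proof in [9] divides the levels $k$ into eight zones and estimates the predictive probability of the data in each, using expansions of beta-type integrals, Poissonization and occupancy bounds. It also draws on the treatment of balanced designs in [8]. Coram and Lalley [7] use zones and a large-deviations analysis to prove an analogue of (1.5) for random split points. Coram ([6], Section 2.2.1) reports that general entropy methods give consistency for the dyadic prior only under a strong tail condition on the weights. We know of no earlier proof of the two theorems other than the original.

Here each assertion needs a single cut in $k$, and no predictive probability is expanded. There are three ideas.

- For large $k$, the prior $\pi_k$ gives very little mass to a half-space that excludes $g$. If $f\ne g$, that half-space can be chosen so that one test disposes of its complement. This gives (1.5).
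- One test based on the birthday problem handles all levels up to nearly $2\log_2n$ at once. This gives (1.6a).
- The volume of an $\ell_1$-ball limits the posterior mass near $g$. This gives (1.6b).

Section 2 writes the posterior as a ratio and gives general bounds on its two terms. Section 3 has the tests and the estimates of prior mass. Sections 4 and 5 prove the theorems.

The framework of Section 2 is due to Schwartz [13]. Discarding sets of small prior mass comes from Barron [2] (see also [4]), and Castillo [5] uses that device for lower bounds. Walker, Lijoi and Prünster [16] observed that consistency turns on the prior mass that is weakly close to the truth but far from it in norm; see [1] for recent work in that direction. Tests on partitions, as in (3.1b), are standard [3]. Tests based on coincidences appear in Goldreich and Ron [10] and Paninski [12], and martingale arguments for consistency in Walker [15]. From [9] we take the comparison of level $l$ with the levels beyond $2\log_2 n$, and the observation behind (5.1). No result of these papers is assumed.

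## 2. Bounding the posterior

Besides the strong law and the Borel–Cantelli lemma, we use two classical inequalities.

*Hoeffding's inequality* [11]. If $\bar Y$ is the average of $N$ independent variables with values in $[-1,1]$, then $P\{\bar Y-E\bar Y\ge t\}\le e^{-Nt^2/2}$ for $t>0$.

*Ville's inequality* [14]. If $M_n$ is a non-negative martingale with mean $\mu$, then $P\{\sup_nM_n\ge z\}\le\mu/z$ for $z>0$.

Assume (1.1)–(1.3) from now on, and fix the true function $f$. Let $f_k\in\Theta_k$ be obtained by averaging $f$ over each cell of level $k$, so that $f_k\to f$ in $L_2$. Put $p_h(x,1)=h(x)$ and $p_h(x,0)=1-h(x)$. For Borel sets $A\subset\Theta$, define

$$L_n(h)=\prod_{i=1}^n\frac{p_h(\xi_i,\eta_i)}{p_f(\xi_i,\eta_i)},\qquad Z_n(A)=\int_AL_n(h)\,\pi(dh).$$

By Bayes' rule,

$$\tilde\pi_n(A)=Z_n(A)/Z_n(\Theta).\tag{2.1}$$

We first bound the denominator.

**(2.2) LEMMA.** (a) *Almost surely, $\liminf n^{-1}\log Z_n(\Theta)\ge0$.*

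(b) *If $f=g$, there is a constant $c>0$ such that $Z_n(\Theta)\ge cn^{-D/2}$ for all $n\ge 1$ and all data.*

*Proof.* Claim (a). Fix $0<\delta<1/2$. Choose $k$ with $w_k>0$ and $\|f_k-f\|_2\le\delta$. Let $V$ be the set of $h\in\Theta_k$ with $\delta\le h\le1-\delta$ and $|h-f_k|\le2\delta$ everywhere. This is a product of intervals of positive length, so $\pi(V)>0$. For $h\in V$, the inequality $\log u\le u-1$ gives

$$E_f\log\frac{p_f}{p_h}\le E_f\frac{p_f}{p_h}-1=\int\frac{(f-h)^2}{h(1-h)}\,d\lambda\le\frac{9\delta^2}{\delta/2}=18\delta.$$

By Jensen's inequality,

$$\log Z_n(\Theta)\ge\log\pi(V)+\sum_{i=1}^n\int\log\frac{p_h(\xi_i,\eta_i)}{p_f(\xi_i,\eta_i)}\,\pi(dh\mid V).$$

The summands are iid, bounded below by $\log\delta$, and have mean at least $-18\delta$. Apply the strong law, and let $\delta\to0$ along a sequence.

Claim (b). Choose $a>0$ with $a\le g\le1-a$. Let $Q$ be the cube of step functions $v$ of level $l$ with $|v|\le a/\sqrt{2n}$, regarded as a subset of $\mathbb R^D$. For $v\in Q$, both $g+v$ and $g-v$ lie in $\Theta_l$, and

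$$L_n(g+v)\,L_n(g-v)=\prod_{i=1}^n\Big(1-\frac{v(\xi_i)^2}{p_g(\xi_i,\eta_i)^2}\Big)\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12.$$

Hence $L_n(g+v)+L_n(g-v)\ge1$. Since $Q=-Q$,

$$Z_n(\Theta)\ge w_l\,b^D\int_QL_n(g+v)\,dv\ge\tfrac12\,w_l\,b^D\big(2a/\sqrt{2n}\big)^D.\qquad∎$$

The numerator will be controlled through

$$R_n(A)=E_f\min\{1,Z_n(A)\}.$$

This set function is monotone and subadditive. By Markov's inequality,

$$P_f\{Z_n(A)\ge z\}\le R_n(A)/z\qquad\text{for }0<z\le1.\tag{2.3}$$

The next lemma shows that $R_n(A)$ is small if $A$ has small prior mass or can be tested against $f$.

**(2.4) LEMMA.** (a) $R_n(A)\le\pi(A)$.

(b) *Let $Y_1,\dots,Y_N$ be functions of the first $n$ observations, with values in $[-1,1]$, which are iid under every $P_h$. Suppose $E_fY_1=0$, while $E_hY_1\ge t>0$ for all $h\in A$. Then $R_n(A)\le2e^{-Nt^2/8}$.*

*Proof.* If the event $S$ depends on the first $n$ observations, then $E_f[L_n(h)1_S]\le P_h(S)$. Therefore

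$$R_n(A)\le P_f(S^c)+\int_AP_h(S)\,\pi(dh).$$

For (a), let $S$ be the sure event. For (b), let $S=\{\bar Y<t/2\}$ and apply Hoeffding's inequality to both terms. ∎

## 3. Some tests and estimates

Throughout this section $t>0$, and $\phi$ is a measurable function on $\{0,1\}^\infty$ with $|\phi|\le1$. Write $\langle u,\phi\rangle=\int u\phi\,d\lambda$ and

$$A(m,t)=\{h\in\Theta_m:\|h-f_m\|\ge t\},\qquad U(t)=\{h\in\Theta:\|h-g\|<t\}.$$

**(3.1) LEMMA.** (a) $R_n\{h:\langle h-f,\phi\rangle\ge t\}\le2\exp(-nt^2/8)$.

(b) $R_n(A(m,t))\le2\exp(2^m-nt^2/8)$.

*Proof.* For (a), use (2.4b) with $Y_i=(\eta_i-f(\xi_i))\phi(\xi_i)$, whose mean under $P_h$ is $\langle h-f,\phi\rangle$.

For (b), take $h\in A(m,t)$. Let $\phi=1$ where $h\ge f_m$, and $\phi=-1$ elsewhere. Since $\phi$ is constant on cells of level $m$,

$$\langle h-f,\phi\rangle=\langle h-f_m,\phi\rangle=\|h-f_m\|\ge t.$$

Thus $A(m,t)$ is covered by $2^{2^m}$ of the sets in (a), one for each pattern of signs. ∎

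The bound (3.1b) needs $n$ to be of order at least $2^m$. The next one needs only $2^{m/2}$.

**(3.2) LEMMA.** *Suppose $f\in\Theta_m$, and let $N$ be a positive integer with $4N2^{m/2}\le n$. Then*

$$R_n(A(m,t))\le2\exp(-Nt^4/32).$$

*Proof.* From the first $n$ observations, form $N$ disjoint blocks of size $r=2\lceil2^{m/2}\rceil$. Say that two observations *match* if their covariates lie in the same cell of level $m$. The chance $q$ that a given block contains a matching pair satisfies

$$1-q\le\exp\big(-r(r-1)/2^{m+1}\big)\le e^{-1},$$

so $q\ge1/2$. If the block has no matching pair, set $Y=0$. Otherwise, let $i<j$ be its first matching pair in lexicographic order, and set

$$Y=(\eta_i-f(\xi_i))(\eta_j-f(\xi_j)).$$

Let $h\in\Theta_m$, and condition on the covariates. If the chosen pair lies in cell $s$, then under $P_h$ the two factors are independent, each with mean $h(s)-f(s)$. Permuting the cells does not change which pairs match. So, given that there is a match, $s$ is uniform over the cells. Hence

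$$E_hY=q\int(h-f)^2\,d\lambda.$$

This is $0$ for $h=f$, and at least $t^2/2$ for $h\in A(m,t)$. Apply (2.4b) to the $N$ blocks. ∎

Finally, we need two facts about the prior.

**(3.3) LEMMA.** (a) *For $k\ge k_0$,* $\ \pi_k\{h:\langle h-g,\phi\rangle\ge t\}\le\exp(-2^kt^2/2)$.

(b) *For all $k$,* $\ \pi_k(U(t))\le(2eBt)^{2^k}$.

*Proof.* Put $K=2^k$, and let $\phi_k(s)$ and $g_k(s)$ be the averages of $\phi$ and $g$ over a cell $s$ of level $k$.

For (a), $\langle h-g,\phi\rangle$ is the average of the $K$ variables $(\theta_s-g(s))\phi_k(s)$. These are independent, have mean $0$, and lie in $[-1,1]$. Use Hoeffding's inequality.

For (b), if $h\in\Theta_k\cap U(t)$ then $\sum_s|\theta_s-g_k(s)|<Kt$. This $\ell_1$-ball has volume $(2Kt)^K/K!\le(2et)^K$, and the joint density of the heights is at most $B^K$. ∎

## 4. The proof of Theorem (1.5)

Let $\phi=\operatorname{sign}(f-g)$ and $\tau=\|f-g\|/2>0$. For every $h$,

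$$\langle h-g,\phi\rangle+\langle h-f,-\phi\rangle=2\tau.$$

So $\Theta$ is the union of the two half-spaces

$$G=\{h:\langle h-g,\phi\rangle\ge\tau\},\qquad H=\{h:\langle h-f,-\phi\rangle\ge\tau\}.$$

Fix $t>0$ and let $F=\{h:\|h-f\|\ge2t\}$. For large $n$, define $m$ by $nt^2/32<2^m\le nt^2/16$. Eventually $m\ge k_0$ and $\|f_m-f\|\le t$, and then

$$F\subset A(m,t)\cup H\cup(G\setminus\Theta_m).$$

Apply (3.1b) to the first set and (3.1a) to the second. Only the $\pi_k$ with $k>m$ charge the third set, so by (3.3a) its prior mass is at most $\exp(-2^m\tau^2/2)$. With (2.4a), this gives

$$R_n(F)\le2e^{-nt^2/16}+2e^{-n\tau^2/8}+e^{-nt^2\tau^2/64}.$$

Thus there is an $\alpha>0$ with $R_n(F)\le e^{-2\alpha n}$ for all large $n$. By (2.3) and the Borel–Cantelli lemma, almost surely $Z_n(F)<e^{-\alpha n}$ for all large $n$. Now (2.1) and (2.2a) give $\tilde\pi_n(F)\to0$ almost surely. ∎

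## 5. The proof of Theorem (1.6)

Here $f=g$, so $f_m=g$ for $m\ge k_0$.

*Claim* (a). Fix $t>0$. For large $n$, let $m=m(n)\ge k_0$ be the largest integer with $4m^22^{m/2}\le n$. Then $m\sim2\log_2n$ and $n=O(m^22^{m/2})$. We have

$$\Theta\setminus U(t)\subset A(m,t)\cup(\Theta\setminus\Theta_m).$$

For the first set, (2.3) and (3.2) with $N=m^2$ give

$$P_g\{Z_n(A(m,t))\ge n^{-D}\}\le2n^D\exp(-m^2t^4/32),$$

which is summable in $n$.

For the second set, fix any $k\ge1$. As a process in $n$, $Z_n(\Theta\setminus\Theta_k)$ is a non-negative martingale, being a mixture of likelihood ratios. Its mean is $\pi(\Theta\setminus\Theta_k)\le W_k$. By Ville's inequality,

$$P_g\{\sup_nZ_n(\Theta\setminus\Theta_k)\ge k^2W_k\}\le k^{-2},$$

which is summable in $k$.

Apply the Borel–Cantelli lemma to both estimates. Almost surely, for all large $n$,

$$Z_n(\Theta\setminus U(t))\le n^{-D}+m^2W_m.$$

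By (2.1), (2.2b) and the hypothesis on $W_m$,

$$\tilde\pi_n(\Theta\setminus U(t))=O\big(n^{-D/2}+m^{2+D}\,2^{mD/4}\,W_m\big)=O\big(n^{-D/2}+m^{2-3D}\big)\to0.$$

*Claim* (b). For each large $m$, put

$$n=\lfloor2^{m/2}/m\rfloor,\qquad t=m/\sqrt n\sim m^{3/2}\,2^{-m/4},$$

and define $j$ by $Dm\le2^j<2Dm$. We take $m$ so large that $m\ge k_0$, $j\ge k_0$ and $2eBt\le1$.

Consider first the denominator of (2.1). The covariates $\xi_1,\dots,\xi_n$ lie in distinct cells of level $m$, except on an event of probability at most $n^22^{-m}\le m^{-2}$. When they do, and $k\ge m$, the values $h(\xi_i)$ are independent under $\pi_k$ with means $g(\xi_i)$. Since $p_h$ is affine in $h$, it follows that $\int L_n\,d\pi_k=1$. By the Borel–Cantelli lemma, almost surely,

$$Z_n(\Theta)\ge W_m\quad\text{for all large }m.\tag{5.1}$$

For the numerator, use

$$U(\varepsilon)\subset U(t)\cup A(j,t)\cup(U(\varepsilon)\setminus\Theta_j).$$

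If $k<l$ and $w_k>0$, then $g$ lies outside the closed set $\Theta_k$, so $\pi_k(U(t))=0$ for large $m$. Hence $\pi(U(t))\le(2eBt)^D$, by (3.3b). The second set is handled by (3.1b), with $nt^2=m^2$. Since $2eB\varepsilon=1/e$, (3.3b) also shows that the third set has prior mass at most $\exp(-2^j)$. Altogether,

$$R_n(U(\varepsilon))\le(2eBt)^D+2e^{2Dm-m^2/8}+e^{-Dm}=O\big(m^{3D/2}\,2^{-mD/4}\big).$$

By (2.3),

$$P_g\{Z_n(U(\varepsilon))\ge m^{3D}\,2^{-mD/4}\}=O(m^{-3D/2}),$$

which is summable in $m$. The Borel–Cantelli lemma and (5.1) now show that almost surely, for all large $m$,

$$\tilde\pi_n(U(\varepsilon))\le m^{3D}\,2^{-mD/4}/W_m.$$

By hypothesis, the right side is at most $m^{-D}$ for infinitely many $m$. ∎

**(5.2) Remark.** In (1.6a), $l$ cannot be replaced by $l_0$, even with the exponential margin of [9]. Let $\pi_0$ be uniform. For $k\ge1$, give $\theta_s$ the density $\frac12+\theta$ if the first bit of $s$ is $1$, and $\frac32-\theta$ otherwise. These priors are $\Gamma$-uniform, and $g$ is $7/12$ or $5/12$ according to the first bit. Take $w_k$ proportional to $2^{-k/3}$, so that $W_m=2^{-m/3}$, $l_0=0$ and $l=1$.

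For small $\delta>0$ we have $W_m<2^{-m/4}e^{-\delta m}$ for all $m\ge1$, which is the condition for consistency as printed in [9]. But $D=2$, and $W_m\ge m^8\,2^{-m/2}$ for all large $m$. By (1.6b), $\pi$ is inconsistent at $g$.

## REFERENCES

[1] N. Bariletto and S. G. Walker, *Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support*, arXiv:2612.37389 (2026).

[2] A. R. Barron, *The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions*, Technical Report, Department of Statistics, University of Illinois, 1988.

[3] A. R. Barron, *Uniformly powerful goodness of fit tests*, Ann. Statist. 17 (1989), pp. 107–124.

[4] A. R. Barron, M. J. Schervish and L. Wasserman, *The consistency of posterior distributions in nonparametric problems*, Ann. Statist. 27 (1999), pp. 536–561.

[5] I. Castillo, *Lower bounds for posterior rates with Gaussian process priors*, Electron. J. Stat. 2 (2008), pp. 1281–1299.

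[6] M. Coram, *Nonparametric Bayesian Classification*, Ph.D. thesis, Stanford University, 2002; arXiv:math/0603228.

[7] M. Coram and S. P. Lalley, *Consistency of Bayes estimators of a binary regression function*, Ann. Statist. 34 (2006), pp. 1233–1269.

[8] P. Diaconis and D. Freedman, *Nonparametric binary regression: a Bayesian approach*, Ann. Statist. 21 (1993), pp. 2108–2137.

[9] P. Diaconis and D. Freedman, *Nonparametric binary regression with random covariates*, Probab. Math. Statist. 15 (1995), pp. 243–273.

[10] O. Goldreich and D. Ron, *On testing expansion in bounded-degree graphs*, Electronic Colloquium on Computational Complexity, Report TR00-020 (2000).

[11] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), pp. 13–30.

[12] L. Paninski, *A coincidence-based test for uniformity given very sparsely sampled discrete data*, IEEE Trans. Inform. Theory 54 (2008), pp. 4750–4755.

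[13] L. Schwartz, *On Bayes procedures*, Z. Wahrsch. Verw. Gebiete 4 (1965), pp. 10–26.

[14] J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, Paris 1939.

[15] S. G. Walker, *New approaches to Bayesian consistency*, Ann. Statist. 32 (2004), pp. 2028–2043.

[16] S. G. Walker, A. Lijoi and I. Prünster, *Data tracking and the understanding of Bayesian consistency*, Biometrika 92 (2005), pp. 765–778.
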